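# How Many Clusters Does a Blind Start of Binary Matrix Factorization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** From a uniformly random start, the BYY-BMF algorithm of Tu, Chen and Xu recovers $m$ noiseless blocks with probability about $m!/m^m$. We ask how well it can do from the best start that is chosen without looking at the data. The number $K$ of initial clusters needed is $\frac12 m\ln m+O(m)$, half of what random seeding requires. At $K=\frac12m\ln m+xm$, the optimal success probability tends to $\exp(-\frac14e^{2-2x})$. No rule that labels each column separately does better. For $K=m$, a fixed staircase matrix raises the success probability from $e^{-m+o(m)}$ to $e^{-\gamma m+o(m)}$, where $\gamma$ is Euler's constant, but exponential decay is unavoidable.

## 1 The Success Probabilities of Blind Initializations

As in [1], the data matrix $X$ consists of $m$ non-overlapping blocks of ones, and BYY-BMF starts from a factor $\boldsymbol A^{(0)}$ with $K$ columns, one per cluster label. We call the start *blind* if it is independent of $X$.

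For uniformly random entries, [1] treats the labels of the blocks as independent and obtains the success probability $m!/m^m$ at $K=m$. Its experiments show that a larger $K$ helps. With independent labels, the birthday problem requires $K$ of order $m^2$. The standard improvement is to seed each label with one random point, as in the analysis of EM by Dasgupta and Schulman [2]. Seeding every block is a coupon collector problem and takes about $m\ln m$ labels. Table 1 compares these starts with the results proved below.

| Start | Success probability at $K=m$ | $K$ needed for probability $1/2$ |
|---|---|---|
| Independent uniform labels [1] | $e^{-m+o(m)}$ | $\Theta(m^2)$ |
| One seed row per label (cf. [2]) | $e^{-m+o(m)}$ | $m\ln m+O(m)$ |
| Best binary staircase | $e^{-\gamma m+o(m)}$ | $\frac12m\ln m+O(m)$ |
| Best blind start | $e^{-\Theta(m)}$ | $\frac12m\ln m+O(m)$ |

**Table 1.** The last two rows follow from Theorems 1 and 2.

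Our constructions use the disjointness of the blocks, and label each block through its least row. This device is familiar from min-hashing [3] and from the standard colouring of Kneser graphs [4].

The main work is the converse. It is known that $K$ intersecting families cover $p$-biased measure at most $1-(1-p)^K$ when $p\le1/2$ [5, Lemma 19]. Thus seeds cover the most if labels must never collide. Our labels may collide, and the optimum makes use of this. Related results treat one family close in size to a union of stars [6], or Kneser colourings with one colour fewer than the chromatic number [7]. Here we need to control many small families at once, and to bound the probability of no collision rather than the expected number of collisions.

## 2 A Theoretical Analysis on Blind Initializations

### 2.1 Algorithm Details

Each of the $n$ rows joins one of the blocks $B_1,\dots,B_m$, independently and uniformly. Every column of $X$ is the indicator of some $B_j$, and every $j$ occurs.

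Let $\boldsymbol A=[a_{i\ell}]_{n\times K}$ and let $\boldsymbol\alpha$ be the label weights. The Yang-Step [1, eq.(2)] gives a column with support $B$ the label

$$\chi(B)=\arg\max_{1\le \ell\le K}\Big\{\sum_{i\in B}\ln(1-e^{-a_{i\ell}})-\sum_{i\notin B}a_{i\ell}+\ln\alpha_\ell\Big\}.\tag{1}$$

These labels form the binary factor $Y$. The rows are then labelled from $Y$ by the symmetric formula, with weights $\boldsymbol\beta$ that are initially uniform. This gives the next $\boldsymbol A$. We take flat priors, so the Ying-Step sets the weights to the label frequencies, and only unused labels are discarded.

Ties are broken in a fixed order. Following the footnote in [1], $\ln(1-e^0)$ is a very negative constant. We take it so negative that, for binary factors, one uncovered entry 1 outweighs all the other terms.

A *blind start* is a possibly random pair $(\boldsymbol A^{(0)},\boldsymbol\alpha^{(0)})$ independent of the blocks. We allow nonnegative real entries in $\boldsymbol A^{(0)}$. All later factors are binary. A run *succeeds* if no block is empty and the output satisfies $\hat{\boldsymbol A}\hat Y=X$. We assume $n\ge2m^2$, so an empty block has probability at most $me^{-2m}$.

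A *staircase* is a start with uniform weights and

$$a_{i\ell}=\mathbf 1[i\ge s_\ell],\qquad 1=s_1<s_2<\dots<s_K.$$

### 2.2 A Theoretical Analysis on the Best Start

Let $P(m,K)$ be the supremum of the success probability over all blind starts. For an arbitrary map $\chi:2^{[n]}\to[K]$, let $\Pi(\chi)$ be the probability that $\chi(B_1),\dots,\chi(B_m)$ are distinct. Put

$$p=\frac1m,\qquad r=\frac1{m-1},\qquad \kappa=\frac Km,\qquad \Delta=me^{-2\kappa}.$$

Limits are taken as $m\to\infty$, and all estimates are uniform in $n\ge 2m^2$.

**Theorem 1.** *Fix $0<\delta<1$ and let $m\le K\le(1-\delta)m\ln m$.*

*(a) There are constants $c,C>0$ such that, for all large $m$,*
$$e^{-C\Delta}\le P(m,K)\le e^{-c\Delta}.$$

*(b) If $K/m\to\infty$, then*
$$-\ln P(m,K)=\Big(\frac{e^2}{4}+o(1)\Big)\,m\,e^{-2K/m}.\tag{2}$$

*(c) If $K/m\to\infty$, some staircase succeeds with probability at least $\exp(-(\frac14e^{2\omega}+o(1))\Delta)$, where*
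$$\omega=\frac{\ln2}2+\sum_{g\ge2}\frac1{2g}\ln\frac{g+1}{g-1}=1.0231\ldots$$

*Parts (a) and (b) also hold with $\max_\chi\Pi(\chi)$ in place of $P(m,K)$.*

The start that attains eq.(2) has real entries. By (c), a binary staircase does as well if it is given $0.024m$ more labels. The last sentence of the theorem shows that the limit cannot be improved by changing the likelihood in eq.(1). Blindness is essential, since on noiseless data one could otherwise start from the $m$ distinct columns of $X$.

**Corollary 1.** *If $K=\frac12m\ln m+xm+o(m)$ with $x\in\mathbb R$ fixed, then*
$$P(m,K)\to\exp\big(-\tfrac14e^{2-2x}\big).$$

**Theorem 2.** *Let $K=m\ge2$. The staircase with $s_{\ell+1}-s_\ell=\lfloor m/(m-\ell+1)\rfloor$ succeeds with probability at least $e^{-\gamma m}-me^{-n/m}$. No staircase succeeds with probability above $me^{1-\gamma m}$.*

We do not determine the best exponent over all blind starts at $K=m$. The two theorems show that it is positive and at most $\gamma=0.577\ldots$. Table 2 shows that the gain is already visible for small $m$, including the value $m=3$ simulated in [1].

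| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $m!/m^m$ | 0.5 | 0.222 | 0.094 | 0.038 | 0.00036 |
| Staircase of Theorem 2 | 1 | 0.667 | 0.469 | 0.269 | 0.023 |

**Table 2.** Success probabilities as $n\to\infty$. The staircase values come from the exact formula in eq.(11).

The proofs rest on six lemmas. Lemmas 1–3 give the constructions, and Lemmas 4–6 give the converse.

**Lemma 1.** *(a) Suppose no block is empty, and let $\chi$ be the map in eq.(1) for the given start. The run succeeds if and only if $\chi(B_1),\dots,\chi(B_m)$ are distinct.*

*(b) For every $\varphi:[n]\to[K]$, some blind start gives $\chi(B)=\varphi(\min B)$ for all $B\ne\emptyset$. A staircase gives $\chi(B)=\max\{\ell:s_\ell\le\min B\}$.*

**Proof:** (a) All columns of block $j$ receive the label $\chi(B_j)$. For a row of $B_j$, this label covers all its ones and every other label covers none. So the row takes this label. The same argument applies to columns at the next step, and the labels never change again. The resulting product equals $X$ exactly when no two blocks share a label.

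(b) Take uniform weights and set
$$a_{i\ell}=\ln(1+e^{u_{i\ell}}),\qquad u_{i\ell}=-\ln n-2^{n-i+1}\mathbf 1[\varphi(i)\ne\ell].$$
The score in eq.(1) becomes $\sum_{i\in B}u_{i\ell}-\sum_ia_{i\ell}-\ln K$. The second sum lies in $(0,1]$. In the first sum, the label $\varphi(\min B)$ leads every other label by at least 2, so it wins.

For a staircase, the labels that cover $B$ are those with $s_\ell\le\min B$. The largest of them covers the fewest zeros. Q.E.D.

For rules that depend on $\min B$, it is convenient to work with infinitely many rows. Returning to $n$ rows costs at most $me^{-n/m}$ in success probability. The first row of a block equals $i$ with probability $x_i=p(1-p)^{i-1}$.

Consider a partition of the positive integers into *bins*. The *mass* of a bin is the sum of its $x_i$. Let $\mu(i)$ be the mass of the bin containing $i$, and define
$$\vartheta=\sum_ix_i(\mu(i)-x_i).$$

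**Lemma 2.** *Suppose all bins have mass at most $2p$, and $\vartheta\le(\frac12+o(1))p$. Let $\varphi$ give private labels to rows $1,\dots,T$, and label row $T+i$ by the bin of $i$. If $T/m\to\infty$, then $\chi(B)=\varphi(\min B)$ satisfies*
$$-\ln\Pi(\chi)\le(\tfrac14+o(1))\,me^{-2T/m}.$$

**Proof:** Only blocks that miss the first $T$ rows can collide. Their number $u$ satisfies
$$\mathbb E\,u(u-1)=m(m-1)(1-2p)^T\le m^2e^{-2T/m}.$$
For a small fixed $\eta>0$, it follows that $\Pr(u>\eta m)=O_\eta(e^{-2T/m})$.

Condition on the first $T$ rows, with $u\le\eta m$. Reveal the first rows $T+i_1,T+i_2,\dots$ of the $u$ blocks, one block at a time. Given $i_1,\dots,i_j$, the rows are still independent. Each row after $T$, other than these $j$ rows, lies in the next block with probability between $p$ and $p/(1-\eta)$. Hence
$$\Pr(i_{j+1}=i\mid i_1,\dots,i_j)\le\frac{p(1-p)^{i-1-j}}{1-\eta}\le(1+O(\eta))x_i,$$
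and the probability is zero for $i\in\{i_1,\dots,i_j\}$. So the chance $\pi_j$ of a collision at the next step satisfies
$$\pi_j\le(1+O(\eta))\sum_{s\le j}(\mu(i_s)-x_{i_s})=O(\eta).$$

Let $\tilde{\mathbb E}$ refer to the process in which each step in turn is conditioned to avoid a collision. In that process, $i_s=i$ still has probability at most $(1+O(\eta))x_i$. Thus $\tilde{\mathbb E}\pi_j\le(1+O(\eta))j\vartheta$. By Jensen's inequality, the probability of no collision is
$$\tilde{\mathbb E}\prod_{j<u}(1-\pi_j)\ge\exp\Big(-(1+O(\eta))\tbinom u2\vartheta\Big).$$
Averaging over $u\le\eta m$, again with Jensen's inequality, gives
$$-\ln\Pi(\chi)\le O_\eta(e^{-2T/m})+(\tfrac14+O(\eta)+o(1))me^{-2T/m}.$$
Finally let $\eta\to0$. Q.E.D.

**Lemma 3.** *The conditions on the bins in Lemma 2 can be met*

*(a) with at most $(1+o(1))m$ bins;*

*(b) with at most $(\omega+o(1))m$ bins that are intervals.*

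**Proof:** Call $mx_i\in(0,1]$ the size of $i$. The sizes sum to $m$. For fixed $0<a<b\le1$, there are $m\ln(b/a)+O(1)$ sizes in $(a,b]$.

(a) We use the classical pairing argument for packing items with a decreasing size density (see [8]). Fix $d$, and round the sizes above $2^{-d}$ up to multiples of $2^{-d}$. For $2\le j\le2^d$, this gives $n_j=m\ln\frac j{j-1}+O(1)$ items of size $j2^{-d}$.

The other sizes sum to at most $m2^{-d}$. They fit greedily into $2m+1$ bundles of size at most $2^{-d}$, which we count as $n_1=2m+1$ items of size $2^{-d}$. For large $m$ we have $n_1\ge n_2\ge\cdots$, and the total size is $m(1+O(d2^{-d}))$.

Set aside the items with $j=2^d$ or $j=2^{d-1}$. For $2^{d-1}<j<2^d$, pair each item of type $j$ with one of type $2^d-j$. The remaining counts $n_j-n_{2^d-j}$, for $j<2^{d-1}$, are nonnegative and nonincreasing. We may therefore repeat the pairing with half the capacity, and so on.

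In the end, every pair and every item set aside has a size that is a power of two. In decreasing order they fill unit bins with no waste except in the last bin. Letting $d\to\infty$ slowly gives at most $(1+o(1))m$ bins of mass at most $p$. Then
$$\vartheta\le p-\sum_ix_i^2=p-\frac p{2-p}\le\frac p2.$$

(b) Put $t_0=1$ and $t_g=(g(g+1))^{-1/2}$, and fix $G$. For $g\le G$, cut the indices with sizes in $(t_g,t_{g-1}]$ into intervals of length $g$, the last possibly shorter. There are $\frac mg\ln(t_{g-1}/t_g)+O(1)$ such intervals, each of mass at most $gt_{g-1}p\le2p$. They contribute nothing to $\vartheta$ if $g=1$. For $g\ge2$ they contribute at most
$$(1+o(1))(g-1)\,\frac{p(t_{g-1}^2-t_g^2)}2=\frac{(1+o(1))p}{g(g+1)}.$$
The remaining indices have total mass at most $t_G$. They fit into at most $2mt_G+1$ intervals of mass at most $p$, which add at most $pt_G$ to $\vartheta$. Let $G\to\infty$ slowly, and note that $\sum_{g\ge2}\frac1{g(g+1)}=\frac12$ and $\sum_{g\ge1}\frac1g\ln(t_{g-1}/t_g)=\omega$. Q.E.D.

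For the converse, $n$ is finite again. Let $B$ contain each row independently with probability $p$. Define $z_i=z_i(B)$ to be $1$ if $i\in B$, and $-r$ otherwise. Then $\mathbb Ez_i=0$ and $\mathbb Ez_i^2=r$. With $z^S=\prod_{i\in S}z_i$ and $\hat f(S)=\mathbb E[fz^S]$, every function $f$ of $B$ satisfies

$$f=\sum_Sr^{-|S|}\hat f(S)z^S,\qquad \mathbb Ef^2=\sum_Sr^{-|S|}\hat f(S)^2.\tag{3}$$

In Lemmas 4 and 5, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Lemma 4.** *(a) For $g\ge0$, we have $\mathbb E\prod_{j=1}^mg(B_j)\le(\mathbb Eg(B)^2)^{m/2}$.*

*(b) If the $w_i$ are independent with mean zero and $|w_i|\le b$, then for $s\ge2$,*
$$\Big\|\sum_Sc_Sw^S\Big\|_{L^s}^2\le\sum_S(b^2s)^{|S|}c_S^2.$$

*(c) If $m\ge8$, $0\le f\le1$, $\mathbb Ef\ge m^{-3}$ and $v$ is a unit vector, then $\mathbb E[fe^{|\langle v,z\rangle|}]\le C\,\mathbb Ef$.*

**Proof:** (a) Carlen, Lieb and Loss [9, eq.(1.4)] prove that
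$$\mathbb E\prod_jg_j(\pi(j))\le\prod_j\big(\mathbb Eg_j(\pi(j))^2\big)^{1/2}$$
for a uniform permutation $\pi$ of $[m]$ and nonnegative $g_j$. Taking functions of $\mathbf 1[\pi(j)=1]$ gives the case of one row, with $m$ possibly different functions. Integrating out the rows one at a time gives the general case.

(b) Given $w$, choose independent signs $\sigma_i$ with means $w_i/b$. Unconditionally they are independent and uniform, and $w^S=\mathbb E[b^{|S|}\sigma^S\mid w]$. Apply Jensen's inequality, and then Bonami's inequality [10],
$$\Big\|\sum_Sc_S\sigma^S\Big\|_{L^s}^2\le\sum_S(s-1)^{|S|}c_S^2.$$

(c) We have $\mathbb Ee^{uz_i}\le\exp(ru^2e^{|u|}/2)$. For $\lambda=\frac12\ln m\ge1$, this gives
$$\mathbb Ee^{\lambda|\langle v,z\rangle|}\le2\exp(r\lambda^2\sqrt m/2)\le C.$$
Apply Jensen's inequality to the law with density $f/\mathbb Ef$. The mean of $e^{|\langle v,z\rangle|}$ under that law is at most $(Cm^3)^{1/\lambda}$, which is bounded. Q.E.D.

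A *partial labelling* is a list of functions $f_1,\dots,f_k\ge0$ of $B$ with $\sum_\ell f_\ell\le1$. Given the blocks, draw labels $\xi_1,\dots,\xi_m$ independently, with $\xi_j=\ell$ with probability $f_\ell(B_j)$ and $\xi_j=0$ otherwise. Let $e^{-D}$ be the probability that no nonzero label is repeated. Put

$$\nu_\ell=\mathbb Ef_\ell,\qquad d_\ell=\mathbb E[f_\ell z]\in\mathbb R^n,\qquad \theta=\sum_\ell\big(\nu_\ell^2-\|d_\ell\|^2\big).$$

For independent blocks, the birthday exponent would be about $\frac12m^2\sum_\ell\nu_\ell^2$. The next lemma limits the benefit of disjointness to the terms $\|d_\ell\|^2$, up to a controlled error.

**Lemma 5.** *Let $0<\varepsilon<1/3$ and $k\ge m\ge\max(8,1/\varepsilon)$. Suppose that $\theta\ge0$ and every $\nu_\ell$ lies in $\{0\}\cup[m^{-3},\nu]$. Put $M=mk\nu$. Let $q$ be an integer such that, with $L=\ln(ek/q)$,*
$$\max(D,1)\le q\le\min(k,M),\qquad 2qLr\le\varepsilon^2.$$
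*Then*
$$D\ge(1-3\varepsilon)\frac{m^2\theta}2-C\varepsilon^{-2}ML\sqrt{q\nu}.$$

**Proof:** Let $Q$ be the law of the pairs $(B_j,\xi_j)$ conditioned on no repetition. These pairs are exchangeable under $Q$. Also $\mathbb E_QZ\le e^q\,\mathbb EZ$ for every $Z\ge0$. Lemma 4(a) extends to functions $g(B_j,\xi_j)$, by first averaging over the labels and using Jensen's inequality.

*Step 1: revealing the blocks.* Let $\pi_t$ be the probability, under the original law and given the first $t$ pairs, that $\xi_{t+1}$ repeats an earlier nonzero label. The relative entropy of $Q$ with respect to the original law is $D$. Under $Q$, the next pair is confined to a set of original conditional probability $1-\pi_t$. The chain rule therefore gives

$$D\ge\sum_t\mathbb E_Q[-\ln(1-\pi_t)]\ge\sum_{1\le t\le(1-\varepsilon)m}\mathbb E_Q\pi_t.\tag{4}$$

Fix $t$ in this range. Set $w_i=1$ for $i\in B_1\cup\dots\cup B_t$, and $w_i=-t/(m-t)$ otherwise. Under the original law the $w_i$ are independent, have mean zero, and satisfy $|w_i|\le1/\varepsilon$. Given the first $t$ pairs, the $z_i(B_{t+1})$ are independent with means $-rw_i$. By eq.(3), whenever no repetition has yet occurred,

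$$\pi_t=\sum_{j\le t,\ \xi_j\ne0}\big(\nu_{\xi_j}-\langle d_{\xi_j},w\rangle+R_{\xi_j}\big),\qquad R_\ell=\sum_{|S|\ge2}(-1)^{|S|}\hat f_\ell(S)w^S.\tag{5}$$

*Step 2: the terms of degree at most one.* Define $G(B,\ell)=\nu_\ell-\langle d_\ell,z(B)\rangle$ and $G(B,0)=0$. Write $G=G(B_1,\xi_1)$, so that $\mathbb EG=\theta$.

Under $Q$, given $(B_1,\xi_1)$, a row outside $B_1$ is equally likely to lie in each other block. For such a row, $w_i$ has conditional mean $((t-1)-t)/(m-1)=-r$. Hence $\mathbb E_Q[w\mid B_1,\xi_1]=z(B_1)$. The first two terms in eq.(5) thus contribute exactly $t\,\mathbb E_QG$ to $\mathbb E_Q\pi_t$.

Let $v_\ell$ be a unit vector parallel to $d_\ell$. Lemma 4(c) gives $\|d_\ell\|\le C\nu$, so
$$|G(B,\ell)|\le C\nu(1+|\langle v_\ell,z\rangle|).$$
For $0<\lambda\le c/\nu$, a second use of Lemma 4(c) gives
$$\mathbb Ee^{-2\lambda G}\le1-2\lambda\theta+2\lambda^2\,\mathbb E[G^2e^{2\lambda|G|}]\le\exp(-2\lambda\theta+C\lambda^2k\nu^3).$$
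By Jensen's inequality and Lemma 4(a),
$$-\lambda m\,\mathbb E_QG\le\ln\mathbb E_Qe^{-\lambda\sum_jG(B_j,\xi_j)}\le q-\lambda m\theta+C\lambda^2M\nu^2.$$
Choose $\lambda=(c/\nu)\sqrt{q/M}$. Since $m^2\nu\le M$, we obtain

$$\mathbb E_QG\ge\theta-\frac{C\nu\sqrt{qM}}m\ge\theta-\frac{CM\sqrt{q\nu}}{m^2}.\tag{6}$$

*Step 3: the terms of higher degree.* Let $Z$ be the maximum of $|\sum_{\ell\in\Lambda}R_\ell|$ over all $\Lambda\subseteq[k]$ with $|\Lambda|\le q$. There are at most $e^{qL}$ such sets. For each of them, $\sum_{\ell\in\Lambda}f_\ell$ has second moment at most $q\nu$.

Take $s=2qL$, so that $sr/\varepsilon^2\le1$. Lemma 4(b) and eq.(3) give
$$\Big\|\sum_{\ell\in\Lambda}R_\ell\Big\|_{L^s}\le sr\varepsilon^{-2}\sqrt{q\nu}.$$
Summing the $s$-th powers and passing to $Q$ costs a factor at most $e^{qL+q}\le e^s$. Therefore
$$(\mathbb E_QZ^2)^{1/2}\le(\mathbb E_QZ^s)^{1/s}\le2e\,qLr\varepsilon^{-2}\sqrt{q\nu}.$$

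Let $W$ be the number of blocks with a nonzero label. By Lemma 4(a),
$$\mathbb E_Qe^W\le e^q(1+(e^2-1)k\nu)^{m/2}\le e^{5M}.$$
As $M\ge1$, it follows that $(\mathbb E_QW^2)^{1/2}\le CM$.

Under $Q$, the labels in eq.(5) are distinct, and can be split into at most $W/q+1$ sets of size at most $q$. The Cauchy–Schwarz inequality yields

$$\mathbb E_Q\Big|\sum_{j\le t,\ \xi_j\ne0}R_{\xi_j}\Big|\le\mathbb E_Q[(W/q+1)Z]\le C\varepsilon^{-2}MLr\sqrt{q\nu}.\tag{7}$$

Insert eq.(5)–(7) into eq.(4). The sum of the admissible $t$ lies between $(1-3\varepsilon)m^2/2$ and $m^2$, which gives the claim. Q.E.D.

It remains to find, inside any map $\chi$, a partial labelling with small masses and large $\theta$.

**Lemma 6.** *Let $m\le K\le(1-\delta)m\ln m$ and $h=re^{1-Kr}$. Every $\chi:2^{[n]}\to[K]$ admits a partial labelling with $k=2K$ such that each $f_\ell$ is supported in one level set of $\chi$, each $\nu_\ell$ lies in $\{0\}\cup[m^{-3},5h]$, and*
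$$\theta\ge(\tfrac12-o(1))\,mh^2.$$
*The term $o(1)$ is uniform in $K$ and $\chi$.*

**Proof:** We have $h=(1+o(1))e^{1-\kappa}/m\ge m^{\delta-2}$. Put $\eta=m^{-\delta/4}$ and $\tau=\eta^2h$. The *mass* of a family of sets is the probability that $B$ belongs to it.

*Step 1: pieces and residues.* Treat each level set of $\chi$ as follows. If its remaining members that contain some row $i$ have mass at least $\tau$, remove them, and call them a *piece* with *centre* $i$. Repeat as long as possible, and call what remains the *residue*. Pieces of one level set have distinct centres.

Let $F$ be a piece of mass $x$ and centre $i$, and let $e_i$ be the $i$-th coordinate vector. Applying eq.(3) conditionally on $i\in B$ gives

$$\|\mathbb E[z\mid F]-e_i\|^2\le\Big(\frac px\Big)^2\,r\,\frac xp\le\frac{pr}\tau\le2\eta^2.\tag{8}$$

Now let $F$ be a residue of mass $x\ge\eta h$, and put $v=\mathbb E[z\mid F]$. Then $-r\le v_i\le\tau/x$, so $|v_i|\le\eta$. Since $\mathbb Ee^{uz_i}\le e^{ru^2}$ for $|u|\le1$, Jensen's inequality gives
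$$\frac{\|v\|^2}\eta\le\ln\frac{\mathbb Ee^{\langle v,z\rangle/\eta}}x\le\frac{r\|v\|^2}{\eta^2}+3\ln m.$$
For large $m$ we have $r\le\eta/2$, and hence

$$\|\mathbb E[z\mid F]\|^2\le6\eta\ln m.\tag{9}$$

*Step 2: the functions $f_\ell$.* Scale the indicator of each piece of mass $x$ so that its mean is $y=\min(x,h)$. Drop the residues of mass below $\eta h$. Write the indicator of every other residue as a sum of equal constant multiples of itself, each with mean in $[\eta h,h]$. Call all these functions *items*. Their means lie in $[m^{-3},h]$.

If the items of a level set have total mean at most $5h$, their sum is one *small* function $f_\ell$. Otherwise, group them greedily into *large* functions with means in $[2h,5h]$.

For each function, put $\theta_\ell=\nu_\ell^2-\sum y^2$, where the sum runs over its pieces. By eq.(8) and eq.(9), $d_\ell$ is within $O(h\sqrt{\eta\ln m})$ of the vector $\sum y\,e_{\text{centre}}$, whose squared norm is $\sum y^2$. So
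$$\nu_\ell^2-\|d_\ell\|^2=\theta_\ell+O(h^2\sqrt{\eta\ln m}).$$
Over at most $2K$ functions, these errors add up to $o(mh^2)$.

A large function has $\theta_\ell\ge\nu_\ell(\nu_\ell-h)\ge2h^2$. If there are at least $m$ large functions, keep $m$ of them and pad the list with zero functions. This proves the lemma in that case. Otherwise there are at most $K+m\le2K$ functions. We keep them all and pad in the same way.

*Step 3: the lower bound in the remaining case.* Large functions satisfy $\nu_\ell^2\ge2h\nu_\ell$. The small ones, at most $K$ in number, satisfy $\nu_\ell^2\ge2h\nu_\ell-h^2$. Let $\rho$ be the total mass of all residues, including those dropped. Since $2hy-y^2=2\int_0^h\min(x,t)\,dt$, we get
$$\sum_\ell\theta_\ell\ge2\int_0^h\Big(\rho+\sum_{\text{pieces}}\min(x,t)\Big)dt-(1+2\eta)Kh^2.$$

Fix $t>0$, and suppose that exactly $j$ pieces have mass above $t$. These pieces are disjoint, and each of their members contains one of at most $j$ centres. All other pieces and all residues therefore have total mass at least $(1-p)^j\ge e^{-jr}$. Minimizing over real $j$, we find that the integrand is at least
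$$e^{-jr}+jt\ge\frac tr\Big(1+\ln\frac rt\Big).$$
Twice the integral of the right side over $(0,h)$ equals
$$\frac{h^2}r\Big(\frac32+\ln\frac rh\Big)=\frac{h^2}{2r}+Kh^2.$$
Thus $\sum_\ell\theta_\ell\ge h^2/(2r)-2\eta Kh^2=(\frac12-o(1))mh^2$. Q.E.D.

We prove Theorem 2 first, because it is used for bounded $\kappa$ in Theorem 1.

**Proof of Theorem 2:** Work with infinitely many rows. A staircase divides them into $m$ intervals, the last one infinite. By Lemma 1, it succeeds exactly when each interval contains the first row of one block.

Let $g_u$ be the length of the interval at whose start $u$ blocks should still be unseen. Exactly one of these blocks must appear in it. The success probability is therefore

$$\prod_{u=2}^m\rho_u(g_u),\qquad \rho_u(g)=u\Big[\Big(1-\frac{u-1}m\Big)^g-\Big(1-\frac um\Big)^g\Big].\tag{11}$$

For $0<v\le1$, let $\psi(v)=\max_{g\in\mathbb N}gv(1-v)^{g-1}$. Comparing consecutive values of $g$ shows that the maximum occurs at $g=\lfloor1/v\rfloor$, and that
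$$\ln\psi(v)=\ln v+\sum_{2\le g\le1/v}\ln\frac{g(1-v)}{g-1}.$$
On $[\frac1{g+1},\frac1g]$, the function $\psi$ increases from $(\frac g{g+1})^g$. So $\psi$ is increasing and takes values in $[1/e,1]$. Termwise integration gives
$$\int_0^1\ln\psi(v)\,dv=-1+\sum_{g\ge2}\Big(\ln\frac g{g-1}-\frac1g\Big)=-\gamma.$$

By the mean value theorem,
$$\rho_u(\lfloor m/u\rfloor)\ge\psi\Big(\frac um\Big),\qquad \rho_u(g)\le\frac u{u-1}\,\psi\Big(\frac{u-1}m\Big)\quad\text{for every }g.$$
For the stated staircase, eq.(11) is thus at least $\prod_{u=1}^m\psi(u/m)\ge e^{-\gamma m}$. For any staircase, it is at most
$$m\prod_{u=1}^{m-1}\psi(u/m)\le m\exp\Big(m\int_{1/m}^1\ln\psi\Big)\le me^{1-\gamma m}.$$
Restricting to $n$ rows can only lower the success probability, and lowers it by at most $me^{-n/m}$. Q.E.D.

**Proof of Theorem 1:** Conditioning on the start and using Lemma 1(a), we have $P(m,K)\le\max_\chi\Pi(\chi)$. It suffices to bound $P(m,K)$ from below and every $\Pi(\chi)$ from above.

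*Lower bounds.* Let $\kappa\to\infty$. Take the bins of Lemma 3(a), and use the remaining $T\ge K-(1+o(1))m$ labels as private labels. Lemma 1(b) realizes this rule by a blind start, and Lemma 2 gives
$$-\ln P(m,K)\le(e^2/4+o(1))\Delta.$$
The loss of $me^{-2m}$ from finite $n$ is negligible, because $1/m\le\Delta=o(m)$. With Lemma 3(b) the start is a staircase, which proves (c).

If $\kappa$ is bounded, pad the staircase of Theorem 2 with zero columns. This gives $-\ln P(m,K)=O(m)=O(\Delta)$. Every sequence of values of $\kappa$ has a subsequence that is bounded or tends to infinity. So a single constant $C$ works in (a).

*Upper bounds.* Fix $0<a\le2$, and suppose that $\Pi(\chi)\ge e^{-a\Delta}$. Take the partial labelling of Lemma 6. A repeated nonzero label forces a repeated value of $\chi$, so $D\le a\Delta$. Also
$$\frac{m^2\theta}2\ge(\tfrac14-o(1))m^3h^2=\Big(\frac{e^2}4-o(1)\Big)\Delta.$$

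We apply Lemma 5 with $k=2K$, $\nu=5h$ and $q=\lceil a\Delta\rceil$. Here $M=(10e+o(1))\kappa me^{-\kappa}$, so $q\le\min(k,M)$ for large $m$. Moreover $L\le L_0:=4\kappa+\ln(1/a)$. The remaining hypothesis of that lemma holds if

$$4ae^{-2\kappa}L_0+o(1)\le\varepsilon^2.\tag{12}$$

In that case, dividing its conclusion by $\Delta$ and using $e^\kappa/m\le m^{-\delta}$ gives

$$a\ge(1-3\varepsilon)\frac{e^2}4-C\varepsilon^{-2}\kappa L_0\sqrt{ae^{-\kappa}+m^{-\delta}}-o(1).\tag{13}$$

For fixed $a$ and $\varepsilon$, the term $m^{-\delta}$ contributes $o(1)$, because $\kappa\le\ln m$.

For (a), take $\varepsilon=1/6$. As $a\to0$, both $ae^{-2\kappa}L_0$ and $\kappa L_0\sqrt{ae^{-\kappa}}$ tend to zero uniformly in $\kappa\ge1$. So for a sufficiently small fixed $a$ and all large $m$, eq.(12) holds while eq.(13) fails. Hence $\Pi(\chi)<e^{-a\Delta}$.

For (b), take any fixed $a\in(0,e^2/4)$, and choose $\varepsilon$ with $(1-3\varepsilon)e^2/4>a$. As $\kappa\to\infty$, eq.(12) eventually holds and the error terms in eq.(13) vanish. This is again a contradiction. Therefore $-\ln\Pi(\chi)\ge(e^2/4-o(1))\Delta$, uniformly in $\chi$. Q.E.D.

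**Proof of corollary:** Here $\kappa\to\infty$ and $\Delta\to e^{-2x}$. Apply Theorem 1(b) with $\delta=1/4$. Q.E.D.
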